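# REINFORCE with Resets in Place of Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phased REINFORCE algorithm of Zhang, Kim, O'Donoghue and Boyd keeps a soft-max policy away from the boundary of the simplex in two ways. It adds a log-barrier to the objective, and between phases it mixes the policy with the uniform policy. We ask what the mixing step achieves when the barrier is removed. We show that, with a constant step-size and at most $A$ actions per state, the best worst-case expected regret over $N$ episodes is of order $N^{1-1/A}$, up to logarithmic factors. The upper bound holds in every finite discounted MDP with a positive initial distribution, and uses one trajectory per update and $O(\log N)$ mixing steps. The lower bound holds for every schedule of mixing steps, on MDPs with two states. For fixed $A$, a second step-size gives regret $N^{1-2/(3A-2)}$ with constants polynomial in the number of states and the horizon. We also show that frequent mixing can hold REINFORCE at a sub-optimal policy for exponentially many episodes.

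## 1 Introduction

This paper concerns the regret of unregularized REINFORCE (Williams 1992) when its soft-max policy is occasionally mixed with the uniform policy. We call such a step a *reset*. Partial re-initialization is a common remedy for networks and agents that have stopped learning (Ash and Adams 2020; Nikishin et al. 2022), and mixing is a simple tabular version of it.

Soft-max policy gradient methods need some remedy of this kind. With exact gradients they converge to an optimal policy (Agarwal et al. 2021), but they can take $S^{2^{\Omega(1/(1-\gamma))}}$ iterations to do so on an MDP with $S$ states, discount factor $\gamma$ and three actions (Li et al. 2021). The usual remedy in theory is regularization. Zhang et al. (2021) prove a regret bound of $\tilde O(N^{5/6})$ for single-trajectory REINFORCE with a log-barrier. Their algorithm also calls a routine, `PostProcess`, between phases, and the realization they give for it is a reset. Its only role in their analysis is to bound the barrier at the start of a phase.

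A reset also restores every action that the policy has abandoned, which is the purpose of the barrier. So one may ask whether `PostProcess` can do the whole job. To our knowledge, this question has not been studied (earlier work is discussed in Appendix D).

Two difficulties arise. First, without the barrier a small gradient no longer certifies near-optimality, and each reset destroys part of the progress made so far. Second, a reset restores bad actions along with good ones. When REINFORCE suppresses the bad actions again, nearly all the credit goes to the currently most likely action, even if a better one exists. Resets can therefore strengthen the action they were meant to dislodge, and this effect grows with the number of actions.

### 1.1 Contribution

We determine the optimal regret exponent of constant step-size REINFORCE with resets. It is $1-1/A$, and it does not grow with the number of states or the horizon (Theorems 5 and 8).

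The upper bound with this exponent carries a factor $A^S$. A different step-size removes that factor and gives the exponent $1-2/(3A-2)$, which is $1/2$, $5/7$ and $4/5$ for two, three and four actions. Thus, for a fixed number of actions, logarithmically many resets make unregularized soft-max REINFORCE polynomial. This includes the three-action instances of Li et al. (2021).

Compared with the exponent $5/6$ that Zhang et al. (2021) obtain with the barrier, resets alone do better for $A\le5$ and are provably worse for $A\ge7$.

## 2 Problem setting and preliminaries

### 2.1 Problem setting

We work with a finite MDP that has $S$ states, deterministic rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. State $s$ has $A_s\le A$ actions, where $A\ge2$. We write $h=1/(1-\gamma)$ and $\rho_{\min}=\min_s\rho(s)$.

A policy $\pi$ has values $V^\pi$ and $Q^\pi$, and advantages $U^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. For a vector $\nu\ge0$, let $V^\pi(\nu)=\sum_s\nu(s)V^\pi(s)$. The objective is $F(\pi)=V^\pi(\rho)$, with maximum $F^\star$. We measure sub-optimality and gradient size by
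$$e(\pi)=F^\star-F(\pi),\qquad y(\pi)=\Big(\sum\nolimits_{s,a}\pi(s,a)^2U^\pi(s,a)^2\Big)^{1/2}.$$
Note that $e\le h$ and $y\le h\sqrt S$. Policies are parametrized by the soft-max, $\pi_\theta(s,a)\propto\exp\theta(s,a)$.

### 2.2 Phased learning and performance criterion

**Resets.** A reset of weight $\epsilon\in[0,1]$ replaces $\pi$ by
$$\pi^+(s,a)=(1-\epsilon)\pi(s,a)+\epsilon/A_s$$
and sets $\theta=\log\pi^+$. This is the `PostProcess` of Zhang et al. (2021), with $\epsilon=A\epsilon_{\rm pp}$.

> **Algorithm 1: REINFORCE with resets**
>
> **Input:** initial parameter $\theta$, step-size $\alpha$, phase lengths $T_l\ge1$ and weights $\epsilon_l$.
>
> For phase $l=0,1,\dots$
> 1. Apply a reset of weight $\epsilon_l$.
> 2. Repeat $T_l$ times: sample one trajectory from $\pi_\theta$, compute $\hat g$ by (1) below, and set $\theta\leftarrow\theta+\alpha\hat g$.

The *schedule* $(T_l,\epsilon_l)_{l\ge0}$ may be random, but it is drawn before the run. It and $\alpha$ may depend on $S,A,\gamma,\rho_{\min}$ and the number of episodes $N\ge3$.

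**Performance criterion.** If $\pi_n$ is the policy used in episode $n$, then
$$\mathbf{regret}(N)=\sum\nolimits_{n=0}^{N-1}e(\pi_n).$$

**Constants.** We write $L=\log N$. The letters $c$ and $C$ denote positive absolute constants. The letter $K$ denotes a quantity, at least $1$, that is bounded by a polynomial in $S,h,1/\rho_{\min},L$ whose degree and coefficients depend only on $A$. These symbols may change from line to line, while numbered constants are fixed.

## 3 Assumptions and REINFORCE gradients

We use the estimator of Zhang et al. (2021) with no regularizer and no baseline. For a trajectory $(s_t,a_t,r_t)_{t=0}^H$ and a fixed $\beta\in(0,1)$, it is
$$\hat g=\sum_{t=0}^{\lfloor\beta H\rfloor}\gamma^t\hat Q_t\nabla_\theta\log\pi_\theta(s_t,a_t),\qquad \hat Q_t=\sum_{t'=t}^H\gamma^{t'-t}r_{t'}.\tag{1}$$

The following assumption holds throughout.

**Assumption 1.** We have $\rho_{\min}>0$ and $h\gamma^{(1-\beta)H}\le1/N$.

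The second condition asks for trajectories of logarithmic length. It also implies that charging regret to the truncated returns would change it by at most $1$.

**Lemma 1.** *Let $\pi=\pi_\theta$, and let $d(s)=\sum_{t\le\beta H}\gamma^t\,\mathbf{Prob}(s_t=s)$, which lies in $[\rho(s),h]$. Then $\|\hat g\|_1\le2h^2$, and $\sum_a\hat g(s,a)=0$ for every $s$. Moreover,*
$$\mathbf E|\hat g(s,a)|\le2h^2\pi(s,a)(1-\pi(s,a)),$$
$$\mathbf E\,\hat g(s,a)=d(s)\pi(s,a)\big(U^\pi(s,a)+\xi(s,a)\big),$$
*where $|\xi(s,a)|\le1/N$ and $\sum_a\pi(s,a)\xi(s,a)=0$.*

## 4 Main convergence results

### 4.1 Preliminary tools

**Comparison with deterministic policies.** We use the performance difference identity.

**Proposition 2** (Kakade and Langford 2002). *Let $P^{\pi'}$ be the state transition matrix of $\pi'$, and let $\mu_\nu^{\pi'}=\nu^T(I-\gamma P^{\pi'})^{-1}$. Then*
$$V^{\pi'}(\nu)-V^\pi(\nu)=\sum_s\mu^{\pi'}_\nu(s)\sum_a\pi'(s,a)U^\pi(s,a).$$

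Here $\mu_\nu^{\pi'}\ge\nu$, and its total mass is $h\|\nu\|_1$. Call a most likely action at a state a *leader*. A leader has probability at least $1/A$. So if the deterministic policy $\sigma$ plays leaders of $\pi$, then
$$\|V^\sigma-V^\pi\|_\infty\le hA\,y(\pi).\tag{2}$$

**Concentration over all windows.** The next lemma is a standard exponential supermartingale bound (cf. Freedman 1975). We write $\mathbf E_i$ for expectation given the past before step $i$.

**Lemma 3.** *Let $\lambda,z>0$, and let $\delta_0,\dots,\delta_{n-1}$ be adapted, with $\lambda|\delta_i|\le1$. With probability at least $1-ne^{-z}$, for all $0\le j\le k\le n$,*
$$\sum_{i=j}^{k-1}\delta_i\le\sum_{i=j}^{k-1}\big(\mathbf E_i\delta_i+\lambda\mathbf E_i\delta_i^2\big)+\frac z\lambda .$$

### 4.2 Regret analysis

Put
$$\kappa=\frac{\rho_{\min}}{192Ah^2},\qquad\Gamma=\min\{A^S,\ 1+\alpha^2N\}.$$

**Single phase analysis.** A reset followed by a long enough phase contracts the error, even though the weight of the reset can be far larger than that error.

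**Theorem 4.** *There is a weight $\epsilon\ge1/K$, depending only on $S,A,\gamma,\rho_{\min},N$, with the following property. Let $1/N\le\alpha\le1/K$ and $1\le\tau\le\alpha N$, and define*
$$m=\lceil\tau/\alpha\rceil,\qquad\Delta=\alpha\Gamma+\tau^{-\frac1{A-1}},\qquad\Phi(\pi)=(1-4\kappa)e(\pi)+\frac{y(\pi)}{4\kappa\epsilon}.$$
*Reset any policy $\bar\pi$ with weight $\epsilon$, and let $\pi_0,\pi_1,\dots$ be the subsequent REINFORCE iterates. If $T$ is independent and uniform on $\{m,\dots,2m-1\}$, then*
$$\mathbf E\,\Phi(\pi_T)\le(1-2\kappa)\Phi(\bar\pi)+K\Delta,\qquad\mathbf E\sum_{k<T}e(\pi_k)\le Km\big(\Phi(\bar\pi)+\Delta\big).$$

The proof, in Appendix B, has three parts:

1. Noise cannot lower the value by more than $K\alpha\Gamma$.
2. After a reset, REINFORCE nearly recovers its previous value before any action with a markedly negative advantage can become a leader.
3. An action restored by the reset cannot keep an advantage of order $\eta$ for more than $K\eta^{-(A-1)}/\alpha$ episodes.

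The random phase length ensures that the gradient is typically small when the next reset occurs.

**Overall regret bound.** We now let the phases grow geometrically.

**Theorem 5 (Regret with resets).** *Let $\alpha\in[1/N,1]$ and $\tau_l=\min\{\alpha N,(1+\kappa)^l\}$. Take $\epsilon_l=\epsilon$ from Theorem 4. Draw the $T_l$ independently and uniformly from $\{m_l,\dots,2m_l-1\}$, where $m_l=\lceil\tau_l/\alpha\rceil$. From any initial parameter, Algorithm 1 makes at most $2+2L/\kappa$ resets in $N$ episodes, and*
$$\mathbf E\,\mathbf{regret}(N)\le KN\Big(\alpha\Gamma+(\alpha N)^{-\frac1{A-1}}\Big).$$
*In particular,*
$$\mathbf E\,\mathbf{regret}(N)\le\begin{cases}KA^SN^{1-1/A}&\text{if }\alpha=N^{-1/A},\\[2pt] KN^{1-2/(3A-2)}&\text{if }\alpha=N^{-A/(3A-2)}.\end{cases}$$

Since the initial parameter is arbitrary, the doubling trick removes the need to know $N$ in the last two bounds.

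## 5 Matching lower bound

All MDPs in this section have one decision state, one absorbing state with a single action and zero reward, uniform $\rho$, and $\gamma=1-10^{-4}$. Algorithm 1 starts from the uniform policy. The proofs are in Appendix C.

**Small step-sizes.** For $A\ge3$, let $\mathcal M_A(\Delta)$ have the following actions at the decision state:

- Action 1 pays $1-\gamma$ and stays. It is optimal, with value $1$.
- Action 2 pays $1-\Delta$ and moves to the absorbing state.
- The other $A-2$ actions pay $0$ and move to the absorbing state.

**Proposition 6.** *There is an absolute constant $c_0\in(0,1/e)$ with the following property. Let $A\ge3$, $X\ge1$ and*
$$\max\{1/N,\ \alpha L\}\le\Delta\le\frac{c_0\,e^{-X/(A-1)}}{AX}.$$
*Suppose that, among the first $N$ episodes, at most $c_0e^X/(A\alpha)$ consecutive ones pass without a reset of weight at least $Ae^{1-X}$. Then on $\mathcal M_A(\Delta)$, with probability at least $1-1/N$, each of the first $N$ policies gives action 1 probability at most $1/2$ and has $e(\pi_n)\ge\Delta/4$.*

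If $N\le c_0e^X/(A\alpha)$, every schedule satisfies the hypothesis.

**Large step-sizes.** Let $\mathcal M_2(\Delta)$ have two actions, which pay $1$ and $1-\Delta$ and both move to the absorbing state. No schedule can undo the effect of noise on this MDP.

**Proposition 7.** *There are absolute constants $C,N_0$ such that, for $N\ge N_0$, $\alpha\le1/32$ and every schedule, $\mathbf E\,\mathbf{regret}(N)\ge\alpha N/L^C$ on $\mathcal M_2(\alpha/L^3)$.*

**Overall lower bound.** The two ranges meet near $\alpha=N^{-1/A}$.

**Theorem 8.** *There are absolute constants $C,N_0$ with the following property. For all $A\ge2$, $N\ge N_0$ and $\alpha\in(0,1/32]$, there is a two-state MDP with at most $A$ actions per state on which every schedule has*
$$\mathbf E\,\mathbf{regret}(N)\ge\frac{N^{1-1/A}}{A(\log N)^C}.$$

With $A=\lceil\log N\rceil$ actions, the regret is therefore linear up to logarithmic factors.

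Proposition 6 also shows the harm done by frequent resets. One reset of weight $\epsilon$ changes the value by $O(\epsilon)$. Repeating it can sustain an error of roughly $\epsilon^{1/(A-1)}$.

**Corollary 9.** *Fix $A\ge3$ and $\epsilon\in(0,1]$. There is $\Delta\ge c\,\epsilon^{1/(A-1)}/(A\log(A/\epsilon))$ such that the following holds for all sufficiently small $\alpha$, with $N=\lfloor e^{\Delta/\alpha}\rfloor$. If $\epsilon_l\ge\epsilon$ and $T_l\le1/(\alpha\epsilon)$ for all $l$, then on $\mathcal M_A(\Delta)$, with probability at least $1-1/N$, we have $e(\pi_n)\ge\Delta/4$ for all $n<N$.*

## 6 Conclusion and open problems

Resets can replace the log-barrier in phased REINFORCE when there are few actions. The resulting regret exponent is exactly $1-1/A$.

Several questions remain. First, for $A\ge3$ we do not know whether the sharp exponent can be attained without the factor $A^S$. That factor enters only through our bound on how far noise can lower the value during a long phase. Second, our upper bounds are in expectation and use random phase lengths, and high probability bounds for deterministic lengths would be useful. Third, Theorem 8 concerns a constant step-size and a schedule drawn in advance. Oscillating step-sizes, or resets triggered by the observed returns, may behave differently.

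# Appendix

## A Proofs for the estimator and the concentration bound

**Proof of Lemma 1.** The score $\nabla_\theta\log\pi_\theta(s_t,a_t)$ is supported on state $s_t$, where its entries are $\mathbf 1\{a_t=a\}-\pi(s_t,a)$. These entries sum to zero and have $\ell_1$ norm at most $2$. Given $s_t=s$, entry $a$ has mean absolute value $2\pi(s,a)(1-\pi(s,a))$. Since $0\le\hat Q_t\le h$, this proves every claim except the formula for the mean.

For $t\le\beta H$ we have $\mathbf E[\hat Q_t\mid s_t,a_t]=Q^\pi(s_t,a_t)-\zeta_t(s_t,a_t)$, where $0\le\zeta_t\le h\gamma^{H-t+1}\le1/N$. So term $t$ contributes
$$\gamma^t\,\mathbf{Prob}(s_t=s)\,\pi(s,a)\Big(U^\pi(s,a)-\zeta_t(s,a)+\sum\nolimits_b\pi(s,b)\zeta_t(s,b)\Big)$$
to $\mathbf E\,\hat g(s,a)$. Summing over $t$ gives the formula. ∎

**Proof of Lemma 3.** We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for fixed $j$, the process
$$\exp\sum_{i=j}^{k-1}\big(\lambda\delta_i-\lambda\mathbf E_i\delta_i-\lambda^2\mathbf E_i\delta_i^2\big)$$
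is a supermartingale in $k$. Apply the maximal inequality and take a union bound over $j$. ∎

## B Proofs for the upper bound

Fix a policy $\bar\pi$, with associated quantities $\bar V,\bar U,\bar F,\bar e,\bar y$. Let $\pi_0$ be its reset, let $\theta_0=\log\pi_0$, and run $2N$ REINFORCE steps. A subscript $k$ refers to the $k$-th iterate. By Lemma 1, the sum of the logits $\theta_k(s,\cdot)$ at each state does not depend on $k$.

### B.1 Control of the noise

Let $\mathcal N$ consist of $\rho$ and the $2S$ vectors $\rho\pm\frac12\rho_{\min}\mathbf 1_s$, where $\mathbf 1_s$ is a coordinate vector.

**Lemma 10.** *There is $K_1$ such that, if $1/N\le\alpha\le1/K_1$, the following event $\mathcal E$ has probability at least $1-N^{-2}$. Each step changes each logit by at most $1$, and each $V(\nu)$ with $\nu\in\mathcal N$ by at most $K_1\alpha$. Moreover, for all $j\le k\le2N$, $\nu\in\mathcal N$ and $(s,a)$,*
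$$V_k(\nu)-V_j(\nu)\ge\sum_{i=j}^{k-1}\alpha\Big(\frac{y_i^2}{K_1}-K_1\alpha^2\Big)-K_1\alpha,\tag{3}$$
$$\Big|\theta_k(s,a)-\theta_j(s,a)-\sum_{i=j}^{k-1}\alpha d_i(s)\pi_i(s,a)U_i(s,a)\Big|\le1+K_1\alpha\sum_{i=j}^{k-1}\alpha\pi_i(s,a).\tag{4}$$

*Proof.* Take $K_1\ge2h^2$, which gives the bound on the logit changes. Consider one step from $\pi$ to $\pi'$. We have $\pi'(s,a)=\pi(s,a)e^{\alpha\hat g(s,a)}/z_s$, with $z_s=1+O(K\alpha)$. Since $\sum_a\pi U^\pi=0$ at each state,
$$\sum_a\pi'U^\pi=\frac1{z_s}\sum_a\pi U^\pi(e^{\alpha\hat g}-1)=\alpha\sum_a\pi U^\pi\hat g+O(K\alpha^2y).$$
The resolvent identity gives $\|\mu_\nu^{\pi'}-\mu_\nu^\pi\|_1\le K\alpha$. By Proposition 2, the increment of $V(\nu)$ is therefore
$$\delta=\alpha\sum_{s,a}\mu^\pi_\nu(s)\pi(s,a)U^\pi(s,a)\hat g(s,a)+O(K\alpha^2y).$$
In particular $|\delta|\le K\alpha y$, which is at most $K\alpha$. By Lemma 1 and $|\xi|\le\alpha$,
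$$\mathbf E\delta\ge\tfrac12\alpha\rho_{\min}^2y^2-K\alpha^2y\ge\tfrac14\alpha\rho_{\min}^2y^2-K\alpha^3.$$

Put $z=\log(10SAN^3)$. Apply Lemma 3 to $-\delta$ with $\lambda=1/(K\alpha)$, taking $K$ so large that $\lambda|\delta|\le1$ and $\lambda\mathbf E\delta^2\le\alpha\rho_{\min}^2y^2/8$. This gives (3).

For (4), apply Lemma 3 to $\pm\alpha\hat g(s,a)$ with $\lambda=z$, which is allowed once $K_1\ge2h^2z$. Use $\mathbf E\,\hat g(s,a)^2\le4h^4\pi(s,a)$ and $|\xi|\le\alpha$. A union bound over the at most $5SA$ sequences finishes the proof. ∎

**Lemma 11.** *There is $K_2\ge2K_1$ such that, with $D=K_2\alpha\Gamma$, on $\mathcal E$ we have for all $j\le k\le2N$*
$$F_k\ge F_j-D,\qquad\|V_k-V_j\|_\infty\le\frac2{\rho_{\min}}(F_k-F_j+D).\tag{5}$$

*Proof.* It suffices to prove $V_k(\nu)\ge V_j(\nu)-D$ for every $\nu\in\mathcal N$. By (3), the drop is at most $K_1\alpha(1+2\alpha^2N)$. It remains to bound it by $K\alpha A^S$.

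If $y_i<K_1\alpha$, then (2) puts $V_i(\nu)$ within $2hAK_1\alpha$ of the value of a deterministic policy. There are at most $A^S$ such values. Suppose the drop exceeds $K\alpha A^S$ for a large enough $K$. Then some interval $[v,v+3K_1\alpha]$ lies strictly between $V_k(\nu)$ and $V_j(\nu)$ and avoids all these neighborhoods.

Let $k'$ be the first time after $j$ at which the value is below this interval. Let $j'-1$ be the last time before $k'$ at which it is above. Then $y_i\ge K_1\alpha$ for $j'\le i<k'$. So (3) and the one-step bound give
$$V_{k'}(\nu)\ge V_{j'}(\nu)-K_1\alpha\ge v+K_1\alpha,$$
a contradiction. ∎

### B.2 Recovery after a reset

For a tolerance $\eta$, let $k_1$ be the first $k<2N$ with $y_k\le\eta$ or $F_k\ge\bar F+\eta$. If there is none, let $k_1=2N$.

**Lemma 12.** *There is $K_3$ with the following property. Set*
$$p_0=\frac{\rho_{\min}}{7h^2AK_3},\qquad\epsilon=\Big(\frac{p_0}{4Ae^{2A+2}}\Big)^A,$$
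*and let the reset have weight $\epsilon$. On $\mathcal E$, for every $\eta\ge\bar y/\epsilon+D$,*
$$\sum_{k<k_1}\alpha y_k\le K_3,\tag{6}$$
$$V_k\ge\bar V-2hA\max\{y_k,\eta\}\qquad(k\le k_1),\tag{7}$$
$$\|V_k-\bar V\|_\infty\le\frac{3hA}{\rho_{\min}}\max\{y_k,\eta\}\qquad(k\le k_1,\ F_k<\bar F+\eta).\tag{8}$$

*Proof.* Call $(s,b)$ *poor* if $\bar U(s,b)<-\eta$. A poor action has $\bar\pi(s,b)\le\bar y/\eta\le\epsilon$, so $\pi_0(s,b)\le2\epsilon\le p_0$.

Suppose that every poor action has probability at most $p_0<1/A$ at time $k$. Then no leader is poor. By Proposition 2, the leaders' policy has value at least $\bar V-h\eta$ at every state, and (2) gives (7). If also $F_k<\bar F+\eta$, then the non-negative vector $V_k-\bar V+2hA\max\{y_k,\eta\}$ has $\rho$-average at most $3hA\max\{y_k,\eta\}$. This gives (8).

We prove by induction that the bound $p_0$ holds up to time $k_1$. Let $1\le k\le k_1$, and assume it at all times $i<k$. At those times $y_i>\eta\ge2K_1\alpha$, and we also have $F_k\le\bar F+\eta+K_1\alpha$. For $j<k$, (3) and (7) give
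$$R_j:=\sum_{i=j}^{k-1}\alpha y_i^2\le2K_1(F_k-F_j+K_1\alpha)\le8K_1hA\,y_j.$$
Hence $\alpha y_j\le8K_1hA(R_j-R_{j+1})/R_j$. Since $R_0\le2NSh^2$ and $R_{k-1}\ge N^{-3}$, summing gives
$$\sum_{j<k}\alpha y_j\le8K_1hA\big(1+\log(2Sh^2N^4)\big)=:K_3.$$
This constant does not depend on $\epsilon$ or $p_0$, so their definitions are not circular.

By (8), a poor action has $U_i(s,b)\le6hAy_i/\rho_{\min}$ for $i<k$. So (4) yields
$$\theta_k(s,b)-\theta_0(s,b)\le1+p_0\,\frac{7h^2A}{\rho_{\min}}\sum_{i<k}\alpha y_i\le2.\tag{9}$$

The actions at $s$ that are not poor include a leader of $\bar\pi$, which has probability at least $1/(2A)$ under $\pi_0$. Each of the others has probability at least $\epsilon/A$. By (9) and conservation of the logit sum, the average logit of these actions at time $k$ is at least
$$(1-1/A)\log\epsilon-\log(2A)-2A.$$
Every poor action therefore has $\pi_k(s,b)\le4Ae^{2A+2}\epsilon^{1/A}=p_0$. This completes the induction, and the case $k=k_1$ gives (6). ∎

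From now on, $\epsilon$ is the weight in Lemma 12.

### B.3 Improvement within a phase

**Lemma 13.** *There is $K_4\ge2K_3$ with the following property. Suppose that $\bar y/\epsilon+D\le\eta\le8\kappa\bar e$, that $n\le2N$, and that $\alpha n\ge K_4\eta^{-(A-1)}$. Then on $\mathcal E$ we have $F_k\ge\bar F+\eta$ for some $k\le n$.*

*Proof.* Suppose not. We have $1/N\le\eta\le1$. By (6), $\alpha k_1\le K_3/\eta$, so $k_1\le n/2$ and $y_{k_1}\le\eta$. Combining (5), (7) and (8) gives
$$\|V_k-\bar V\|_\infty\le11hA\eta/\rho_{\min}\qquad(k_1\le k\le n).$$
By Proposition 2, some pair $(s,a)$ has $\bar U(s,a)\ge\bar e/h\ge24hA\eta/\rho_{\min}$. For this pair,
$$d_k(s)U_k(s,a)-K_1\alpha\ge\eta\qquad(k_1\le k\le n).\tag{10}$$
We now suppress $s$. Put $Z_k=\sum_be^{\theta_k(b)}$ and $u=\sum_{k<n}\alpha/Z_k$. The average logit is constant and at least $\log(\epsilon/A)$, so $Z_k\ge\epsilon/A$.

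**The logit of $a$ survives the recovery.** Let $\ell=\log(\epsilon p_0/A)$, so that $\theta_0(a)\ge\ell$. Whenever $\theta_i(a)<\ell$, we have $\pi_i(a)\le p_0$. For $i<k_1$, (8) gives $U_i(a)\ge-6hAy_i/\rho_{\min}$.

Consider the last time up to $k_1$ at which the logit is at least $\ell$. It falls by at most $1$ in the next step. By the computation in (9), it falls by at most $2$ from then until time $k_1$. Thus $\theta_{k_1}(a)\ge\ell-3$.

**Bounding $u$.** Let $I_k=\eta\sum_{i=k_1}^{k-1}\alpha\pi_i(a)$. By (4) and (10),
$$\theta_k(a)\ge\ell-4+I_k\qquad(k_1\le k\le n).\tag{11}$$
The increments of $I$ lie in $[0,1]$, so
$$\eta\sum_{k=k_1}^{n-1}\frac\alpha{Z_k}\le e^{4-\ell}\sum_{k=k_1}^{n-1}(I_{k+1}-I_k)e^{-I_k}\le e^{5-\ell}.$$
The terms with $k<k_1$ contribute at most $\alpha k_1A/\epsilon$ to $u$. Hence $u\le K/\eta$.

**Bounding all logits from below.** Let $e^{\ell'}=\min\{\epsilon/A,\,1/(2h^2u)\}$. Every logit starts at or above $\ell'$. Over a window in which $\theta_i(b)<\ell'$, we have $\sum\alpha\pi_i(b)\le e^{\ell'}u\le1/(2h^2)$. So by (4), the logit falls by at most $2$ over that window. The same last-time argument gives
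$$e^{\theta_k(b)}\ge e^{\ell'-3}\ge\eta/K\qquad\text{for all $b$ and all }k\le n.$$

**Bounding the elapsed time.** The logits sum to at most $0$. For $k_1\le k\le n$, the last bound and (11) therefore imply
$$e^{\theta_k(b)}\le K\eta^{-(A-2)}\quad(b\ne a),\qquad\theta_k(a)\le(A-1)\log(K/\eta).$$
The second inequality and (11) give $I_n\le K$. Splitting $1=\pi_k(a)+\sum_{b\ne a}\pi_k(b)$, we obtain
$$\alpha(n-k_1)=\frac{I_n}\eta+\sum_{k=k_1}^{n-1}\frac\alpha{Z_k}\sum_{b\ne a}e^{\theta_k(b)}\le K\eta^{-(A-1)}.$$
This $K$ does not depend on $K_4$. Since $k_1\le n/2$, we have a contradiction when $K_4$ is large enough. ∎

### B.4 Proof of Theorem 4

Let
$$\eta_0=\bar y/\epsilon+2D+(K_4/\tau)^{1/(A-1)},\qquad B=(1-4\kappa)\bar e+\frac{\eta_0}{4\kappa}.$$
Then $B\le\Phi(\bar\pi)+K\Delta$. Define $k_1$ with tolerance $\eta_0$.

**Bounding the phase regret.** On $\mathcal E$, (5) and (7) give
$$e_k\le\bar e+2hAy_k\quad(k<k_1),\qquad e_k\le\bar e+3hA\eta_0\quad(k_1\le k<2N).\tag{12}$$
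By (6), the regret of the phase is at most $4mB+2hAK_3/\alpha$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $2h/N$ in expectation. Since $1/\alpha\le m/\tau\le m\Delta$, the second claim follows.

**Bounding the final error.** We show that $e_k\le B$ on $\mathcal E$ for $m\le k<2m$. There are three cases.

- If $8\kappa\bar e\ge\eta_0$, apply Lemma 13 with $\eta=8\kappa\bar e$ and $n=m$. Then (5) gives $e_k\le\bar e-\eta+D\le(1-4\kappa)\bar e$.
- If $\eta_0\ge1$, then $e_k\le h\le B$.
- Otherwise $\alpha k_1\le K_3/\eta_0<\tau$, so $k_1<m$. Then (12) gives $e_k\le\eta_0/(4\kappa)$.

Consequently $\mathbf E\,e_T\le B+h\alpha^2$.

**Bounding the final gradient.** Apply (3) to the window from $m$ to $2m$. Since $F_{2m}-F_m\le e_m\le B$ and $K_1\alpha\le B$, on $\mathcal E$ we get
$$\frac1m\sum_{k=m}^{2m-1}y_k^2\le\frac{2K_1B}\tau+K_1^2\alpha^2.$$
The complement of $\mathcal E$ adds at most $Sh^2\alpha^2$ to $\mathbf E\,y_T^2$. By Jensen's inequality, the AM–GM inequality and $1/\tau\le\Delta$,
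$$\mathbf E\,y_T\le\sqrt{2K_1B/\tau}+K\alpha\le8\kappa^2\epsilon B+K\Delta.$$
Hence $\mathbf E\,\Phi(\pi_T)\le(1-2\kappa)B+K\Delta$, which proves the first claim. ∎

### B.5 Proof of Theorem 5

A phase with $\tau_l=\alpha N$ lasts at least $N$ episodes. So at most $2+2L/\kappa$ phases begin within the first $N$ episodes. If $\alpha>1/K_1$, the regret bound follows from $\mathbf{regret}(N)\le hN$.

Otherwise, let $\bar\pi_l$ be the policy just before reset $l$. Put $\Delta_l=\alpha\Gamma+\tau_l^{-1/(A-1)}$ and $\phi_l=\mathbf E\,\Phi(\bar\pi_l)/\Delta_l$. Since $\Delta_0\ge1$, we have $\phi_0\le K$. Since $\Delta_l\le(1+\kappa)\Delta_{l+1}$, Theorem 4 gives
$$\phi_{l+1}\le(1-\kappa)\phi_l+2K.$$
So $\phi_l\le K$ for all $l$. By Theorem 4 again, the expected regret of phase $l$ is at most
$$Km_l\Delta_l\le KN\Big(\alpha\Gamma+2(\alpha N)^{-1/(A-1)}\Big).$$
Summing over the phases proves the general bound. The two special cases follow from $\Gamma\le A^S$ and $\Gamma\le1+\alpha^2N$, respectively. ∎

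## C Proofs for the lower bound

We condition on the schedule and treat it as deterministic. In this section $h=10^4$ is an absolute constant.

### C.1 Proof of Proposition 6

Write $\pi_a,\theta_a,U_a,V$ for the quantities at the decision state. Put
$$m=A-2,\qquad q=\sum_{b\ge3}\pi_b,\qquad R=e^{X/(A-1)}.$$
The Bellman equation gives
$$1-V=\frac{q+\pi_2\Delta}{1-\gamma\pi_1},\qquad U_1=(1-\gamma)(1-V),\qquad U_b=-V\quad(b\ge3).$$
Also $V\ge\pi_2/2$ and $e(\pi)=(1-V)/2\ge(1-\pi_1)\Delta/2$. Define
$$\psi=\theta_1-\frac1A\sum_a\theta_a,\qquad x=\log\frac{m\pi_2}q,$$
$$f(x)=\frac1{100}\Big(2-e^{-x/2}+\frac{x+1}{X+1}\Big),\qquad\Lambda=\psi-f(x).$$
On $[-1,X]$ we have $0\le f\le0.03$ and $0<f'\le0.02$. We will show that the policy stays in the region
$$\mathcal R=\{\Lambda\le0.2,\ -1\le x\le X\}.$$
The uniform policy has $x=0$ and $\Lambda<0$.

**Geometry of the region.** In $\mathcal R$ we have $\psi\le1/4$. If $G\le1/A$ is the geometric mean of the $\pi_a$, then $\pi_1=e^\psi G\le1/2$. So staying in $\mathcal R$ proves the proposition.

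The AM–GM inequality gives $\pi_1^{A-1}\le e^{A\psi}\pi_2(q/m)^m$, and hence $\pi_1/\pi_2\le e^{3/8}e^{-mx/(A-1)}$. Since $x\ge-1$ and $\pi_2+q\ge1/2$, we also have $\pi_2\ge1/(6A)$. It follows that
$$\pi_1\le3e^{-x/2}\pi_2,\qquad\pi_1\le2Rq,\qquad1-\pi_2\le18AR\,\pi_2q.\tag{13}$$

**Resets preserve the region.** Along the path $(1-t)\pi+t/A$, the coordinate $x$ moves monotonically toward $0$. Let $\omega=\frac1A\sum_a1/\pi_a$, evaluated along the path. After multiplication by $A(1-t)$, the derivatives of $\psi$ and $x$ in $t$ are
$$\frac1{\pi_1}-\omega\le-(1-e^{-\psi})\omega\qquad\text{and}\qquad\frac1{\pi_2}-\frac mq\ge-3\omega.$$
Here we used $\omega\ge1/G$ and $\omega\ge m^2/(Aq)$.

If $\Lambda\ge0.1$, then $\psi\ge0.1$, so $1-e^{-\psi}>0.06\ge3f'$ and $\Lambda$ is decreasing. Thus a reset of any weight preserves $\mathcal R$, and the new value of $\Lambda$ satisfies
$$\Lambda^+\le\max\{\Lambda,0.1\}.\tag{14}$$

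**Mean gradient steps.** For a function $\phi$ of $\theta$, put $\dot\phi=\sum_a\pi_aU_a\,\partial\phi/\partial\theta_a$. Our hypothesis gives $R\Delta\le1/(X+1)$. So in $\mathcal R$, (13) yields
$$0\le\dot\psi=\pi_1U_1\le10^{-4}\,\pi_2q\Big(6e^{-x/2}+\frac4{X+1}\Big),$$
$$\dot x=Vq-\pi_1U_1+\frac Vq\sum_{b\ge3}\pi_b^2\in\Big[\frac{\pi_2q}4,\ 2q\Big].$$
Therefore
$$\dot\Lambda=\dot\psi-f'(x)\dot x\le-\frac{\pi_2q}{800(X+1)}.$$

**Stochastic gradient steps.** Let $\phi$ be $\Lambda$, $x$ or $-x$, and let $\delta$ be its increment in a gradient step that starts in $\mathcal R$. For small $c_0$, such a step changes $x$ by at most $1/4$. On $\{x\ge-2\}$, the first and second derivatives of $\phi$ in a direction $v$ are bounded by $C\|v\|_1$ and $C\|v\|_1^2$. Lemma 1 gives
$$\mathbf E\|\hat g\|_1^2\le C(1-\pi_2),\qquad\sum_a\pi_a|\xi_a|\le2(1-\pi_2)/N.$$
With $\lambda=300L$, we have $\lambda|\delta|\le C\Delta\le1$. Taylor's formula gives
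$$\mathbf E\delta+\lambda\mathbf E\delta^2\le\alpha d\,\dot\phi+C\alpha\Big(\alpha L+\frac1N\Big)(1-\pi_2)\le\alpha d\,\dot\phi+\frac{\alpha\pi_2q}{1600(X+1)}.$$
The last step uses (13), the bound $AR\Delta\le c_0/X$, and a small enough $c_0$. Recall that $1/2\le d\le h$.

Apply Lemma 3 with $z=3L$, setting the increments to zero after the first exit from $\mathcal R$. With probability at least $1-1/N$, the following holds over every window up to and including that exit:

- The gradient increments of $\Lambda$ sum to at most $0.01$, and so do those of $-x$.
- The gradient increments of $x$ sum to at most $0.01+3h\sum_i\alpha q_i$.

**No exit occurs.** List the parameters in order, including those just before and just after each reset. A first exit must happen at a gradient step. We rule out its three forms.

- Suppose $\Lambda>0.2$ at the exit. After the last point with $\Lambda\le0.1$, resets do not increase $\Lambda$, by (14). So $\Lambda\le0.11$ at the exit.
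- Suppose $x<-1$ at the exit. After the last point with $x\ge0$, resets do not decrease $x$. So $x\ge-0.01$ at the exit.
- Suppose $x>X$ at the exit. A reset of weight at least $Ae^{1-X}$ forces $x\le X-1$. So at most $c_0e^X/(A\alpha)$ gradient steps follow the last point with $x\le X-1$. The first adds at most $1/4$ to $x$, the others have $q\le Ae^{1-X}$, and resets do not increase $x$. The total increase is at most $0.26+3ehc_0<1$.

Each case is a contradiction. ∎

### C.2 Proof of Proposition 7

On $\mathcal M_2(\Delta)$ with $\Delta\le1/4$, let $p$ be the probability of the better action. Put
$$q=1-p,\qquad x=\log(p/q),\qquad W=\frac1{pq}=2+2\cosh x.$$
An episode has regret $\Delta q/2$. A gradient step changes $x$ by $\delta=2\alpha q$ with probability $p/2$, by $\delta=-2\alpha(1-\Delta)p$ with probability $q/2$, and by $0$ otherwise. Thus
$$|\delta|\le\tfrac1{16},\qquad\mathbf E\delta=\alpha\Delta pq,\qquad\alpha^2pq\le\mathbf E\delta^2\le2\alpha^2pq.\tag{15}$$
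Since $|W'|\le W$ and $W/2\le W''\le W$, Taylor's formula gives
$$\alpha^2/5-\alpha\Delta\le\mathbf E[W(x+\delta)-W(x)]\le2\alpha^2+\alpha\Delta.\tag{16}$$

A reset of weight $w$ moves $x$ toward $0$ by at most $wW/2$, and lowers $W$ by at most $wW^2/2$. By concavity of $p(1-p)$, the new value satisfies
$$W^+\le\big((1-w)/W+w/4\big)^{-1}.\tag{17}$$
The right side is concave in $W$, so (17) also holds with $\mathbf EW^+$ and $\mathbf EW$ in place of $W^+$ and $W$.

Now take $\Delta=\alpha/L^3$ with $N$ large. The mean increment in (16) then lies in $[\alpha^2/6,3\alpha^2]$.

**Division into blocks.** Let $w_n$ be the weight of the reset that follows episode $n$, or $0$ if there is none. Cut the $N$ episodes into consecutive blocks, ending a block as soon as its length $m$ satisfies $\alpha^2m\sum w_n\ge1$, where the sum is over the block. The last block may be incomplete. Denote the lengths by $m_1,m_2,\dots$, and put $m_0=0$.

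We claim that $\mathbf EW\le24(1+\alpha^2m_{j-1})$ at the start of block $j$. This is clear for $j=1$. For $j>1$, suppose the mean $W_*$ at that time is larger. Then $\mathbf EW\ge W_*/2\ge8$ throughout block $j-1$. In that block, a reset raises $1/\mathbf EW$ by at least $w_n/8$, and a gradient step lowers it by at most $12\alpha^2/W_*^2$. Hence
$$\frac1{W_*}\ge\frac1{8\alpha^2m_{j-1}}-\frac{12\alpha^2m_{j-1}}{W_*^2}\ge\frac3{W_*}-\frac1{2W_*},$$
which is impossible.

The blocks with $m_j\ge m_{j-1}/2$ contain at least $N/2$ episodes. Fix such a block, of length $m$, and put $M=\alpha^2m$. It suffices to prove
$$\sum_{n\text{ in the block}}\mathbf E\,q_n\ge m/L^C.\tag{18}$$
At the start of the block, $\mathbf EW\le24+48M$. If $M\le L^4$, then $\mathbf EW\le75L^4$ throughout the block, and (18) follows from $\mathbf Eq\ge1/\mathbf EW$.

So assume $M>L^4$, and put $\ell=\log(M/L^2)$, which lies in $[2\log L,L]$. The resets strictly inside the block have total weight at most $2/M$. With probability at least $1/2$, the block starts with $e^x\le100M$. We then proceed in three stages, each conditional on the past. Their lengths add up to less than $m$.

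**Descent to $x\le\ell$.** Until this level is reached, and for at most $\lceil m/4\rceil$ episodes, consider a tilted law $\tilde{\mathbf P}$. Under it, the worse action is sampled with probability $(1+J\alpha)q$, where $J=6400$. The update rule is unchanged. The tilt is well defined for large $N$, since $q\le L^{-2}$. Direct calculation gives
$$\tilde{\mathbf E}\delta\le-J\alpha^2q/2,\qquad\tilde{\mathbf E}\delta^2\le(4+J/16)\alpha^2q\le J\alpha^2q/4.$$
Resets only lower $x$ here. So $e^x$ falls in mean by at least $J\alpha^2/8$ per episode. The stage therefore has mean length at most $m/8$ under $\tilde{\mathbf P}$, and it succeeds with $\tilde{\mathbf P}$-probability at least $1/2$.

Each episode contributes at most $J^2\alpha^2q$ to the relative entropy of $\tilde{\mathbf P}$ from the true law $\mathbf P$. Meanwhile $\max\{x,\ell-1\}$ falls in mean by at least $J\alpha^2q/2$, and its total fall is at most $\log(100L^2)+1$. So the relative entropy is at most $C\log L$. For any event $E$,
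$$\tilde{\mathbf P}(E)\log\frac1{\mathbf P(E)}\le\mathrm{KL}(\tilde{\mathbf P}\,\|\,\mathbf P)+\log2.$$
Hence the stage succeeds with true probability at least $L^{-C}$.

**Crossing to $x\le-\ell-1$.** If this does not already hold, let $\sigma$ be the number of episodes until $|x|\ge\ell+1$, truncated at $\lceil m/4\rceil$. Until then, $|x|\le\ell+2$ and $W\le Ce^\ell$. In total, resets move $x$ by at most $Ce^\ell/M=C/L^2$, and $W$ by at most $Ce^\ell$.

Optional stopping for $W$ gives $\alpha^2\mathbf E\sigma\le Ce^\ell$. So the truncation occurs with probability at most $C/L^2$.

By (15), a gradient step raises $x^2$ in mean by at least $\alpha^2pq/2$. Optional stopping for $x^2$ therefore gives $\alpha^2\mathbf E\sum_{n<\sigma}p_nq_n\le CL^2$. Optional stopping for $x$ now gives $\mathbf Ex_\sigma\le\ell+C/L$.

Since $x_\sigma\ge-\ell-2$, it follows that $\mathbf P(x_\sigma<\ell+1)\ge1/(3L)$. Removing the truncation event leaves $\mathbf P(x_\sigma\le-\ell-1)\ge1/(4L)$.

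**Staying on the wrong side.** We now start with $p\le e^{-\ell-1}$. While $p\le e^{-\ell}$, a gradient step raises $p$ in mean by at most $C\alpha^2e^{-2\ell}$, and a reset raises it by at most $w_n/2$. Over $\lceil m/L^3\rceil$ episodes, these amounts total at most $Ce^{-\ell}/L$. By Markov's inequality for the stopped process, $p$ stays at most $e^{-\ell}$ throughout these episodes with probability at least $1/2$.

Combining the three stages, with probability at least $L^{-C}$ the block contains at least $m/L^3$ episodes with $q\ge1/2$. This proves (18). ∎

### C.3 Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** First let $A=2$. If $\alpha>N^{-1/2}$, use Proposition 7. Otherwise take $\mathcal M_2(N^{-1/2})$. By (16), and since resets do not increase $W$, we have $\mathbf EW\le7$ in all $N$ episodes. The expected regret is then at least $\sqrt N/14$.

Now let $A\ge3$, and put
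$$X=(1-1/A)L,\qquad\Delta=\frac{c_0N^{-1/A}}{AL}.$$
There are three cases.

- If $\alpha>\Delta/L$, Proposition 7 gives the claim.
- If $\alpha\le\Delta/L$ and $\Delta\ge1/N$, then $c_0e^X/(A\alpha)\ge N$. So Proposition 6 applies to every schedule and gives expected regret at least $N\Delta/8$.
- If $\Delta<1/N$, the claimed bound is at most $L^{1-C}/c_0\le1/8$. The first episode on $\mathcal M_2(1/2)$ already incurs regret $1/8$. ∎

**Proof of Corollary 9.** Apply Proposition 6 with $e^X=A/(c_0\epsilon)$ and $\Delta=c_0e^{-X/(A-1)}/(AX)$. Then $Ae^{1-X}\le\epsilon$, $c_0e^X/(A\alpha)=1/(\alpha\epsilon)$ and $\alpha L\le\Delta$. Finally, $1/N\le\Delta$ once $\alpha$ is small. ∎

## D Related work

The closest work is Zhang et al. (2021), from which we take the phased scheme, the estimator and the reset. Their analysis, like the $\tilde O(\varepsilon^{-6})$ sample bound of Yuan, Gower and Lazaric (2022), rests on a result of Agarwal et al. (2021): approximate stationary points of the log-barrier objective are nearly optimal. That result has no counterpart once the barrier is removed.

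Algorithms with other updates attain $\tilde O(\varepsilon^{-2})$ sample complexity. Examples are natural policy gradient with a generative model (Barua and Khodadadian 2026) and variance reduction under a gradient domination assumption (Cesani, Papini and Restelli 2026). Our lower bound concerns Algorithm 1 and is not information-theoretic.

For unregularized soft-max policies in MDPs, the rate of Mei et al. (2020) involves a trajectory-dependent constant, which Li et al. (2021) show can be doubly exponential in the horizon. Robertson et al. (2025) prove that REINFORCE converges in finite-horizon MDPs with any constant step-size. Theorem 5 gives a bound that is uniform over MDPs and involves neither reward gaps nor trajectory-dependent constants.

Several of our ingredients have precedents:

- Lemma 11 is a stochastic substitute for the state-wise monotone improvement that Agarwal et al. (2021) prove with exact gradients.
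- Mei et al. (2023) exploit the fact that the effect of sampling noise shrinks with the gradient.
- Lattimore (2026a,b) analyzes soft-max bandits using conservation of the logit sum together with lower bounds on the logits.
- Baudry et al. (2025) identify the comparison between step-size and gap on two arms. Proposition 7 shows that an obstruction of this kind survives arbitrary resets.
- Stopping at a random iterate to obtain a small gradient follows Ghadimi and Lan (2013).

Bandits with two nearly tied actions and many bad ones appear in the lower bounds of Lattimore (2026a) and Huang et al. (2026). The first relies on noise in a diffusion approximation, and the second on a non-uniform initial policy. Neither allows mixing with the uniform policy. We borrow their reward pattern and make the optimal action a self-loop, so that the uniform policy itself lies in the trapping region. The "reference resets" of Huang et al. (2026) move the center of a KL regularizer and leave the current policy unchanged, so they are a different operation from the one studied here.
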